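# Differentially Private Selection on Arbitrary Domains via Thinned Canonical Mechanism

Claude

*Autonomous unpublished manuscript*

## Abstract

General-purpose mechanisms for selection under differential privacy (DP) pay for the size of the domain, for its dimension, or for the number of near-optimal candidates. All three can be infinite. We prove three results for selection from an arbitrary complete metric space, where distance bounds the effect of one user on a score difference. First, a single $(\varepsilon,\delta)$-DP mechanism has a utility loss that depends only on the geometry of the near-optimal candidates of the given input. If these have diameter $D$ and dimension $p$, the loss is $O(D(p+\log(1/\delta))/\varepsilon)$, up to a doubly logarithmic term for finding $D$. Second, the mechanism is instance-optimal, up to a factor in $\varepsilon$ that is constant for regular near-optimal sets and $(\log m)^{o(1)}$ for arbitrary sets of $m$ candidates. Third, no data-independent additive noise has such a guarantee, however it is correlated: it can be forced to lose $\Omega(\log m/\varepsilon)$. The main tool is a base measure that is computed from the data and yet is stable at every point.

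## 1. Introduction

Let $\mathbb Y$ be a set of candidates and let a data object determine a score $f(y)$ for each $y\in\mathbb Y$. Private selection asks for a candidate with small *utility loss* $f^*-f(y)$, where $f^*=\sup f$. Similar candidates are usually affected by a user in similar ways, and we record this with a metric.

**Definition 1.1 (pairwise sensitivity).** Let $(\mathbb Y,\Delta)$ be a complete metric space. A *score* is an upper semicontinuous function $f:\mathbb Y\to\mathbb R$ that is bounded above. Scores $f,f'$ are *neighbors* if $f-f'$ is $1$-Lipschitz.

Ordinary sensitivity $1$ is covered by setting $\Delta(y,z)=2$ for $y\ne z$. Empirical risk minimization with nonnegative Lipschitz losses, convex or not, is the case in which $-f$ is the sum of the users' losses.

**Definition 1.2 ($(\varepsilon,\delta)$-DP selection).** A mechanism $\mathcal M$ with outputs in $\mathbb Y\cup\{\bot\}$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(f)\in E]\le e^\varepsilon\Pr[\mathcal M(f')\in E]+\delta$ for all neighbors $f,f'$ and all Borel sets $E$. The output $\bot$ has infinite loss.

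Shekelyan and Loukides (2022) unified the standard mechanisms for finite domains as one additive noise mechanism, the Lipschitz mechanism. They combined it with a canonical loss, which measures how many users separate a candidate from optimality, and asked whether the mechanism extends to non-finite domains.

A fixed base measure cannot be generous to every possible optimum of a large domain. The large margin mechanism (Chaudhuri et al., 2014) avoids this by counting only near-optimal candidates. However, it counts near-duplicates separately, so its bound is infinite as soon as the near-optimal candidates form an interval. We show that counting can be replaced by metric entropy in every metric space.

**I. Thinned Canonical Mechanism.** Call a candidate a *contender* if its canonical loss is small. Our mechanism, THINNED, weights the contenders by repeatedly dividing each weight by the candidate's rank among nearby candidates, from fine scales to coarse ones. It then samples with these weights. Its guarantee (Theorem 5.1) involves only the contenders.

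| Mechanism | Utility loss, in units of $1/\varepsilon$ |
|---|---|
| Exponential, permute-and-flip | $\operatorname{diam}(\mathbb Y)\log\lvert\mathbb Y\rvert$ |
| Exponential on a ball in $\mathbb R^d$ | $\operatorname{diam}(\mathbb Y)\,d$, up to logarithms |
| Large margin, $m$ near-optimal candidates | $\operatorname{diam}(\mathbb Y)\,(\log m+\log\frac1\delta)$ |
| THINNED, contenders of diameter $D$ and dimension $p$ | $D\,(p+\log\frac1\delta+\log\log 4D)$ |

Neither $D$ nor $p$ is given to the mechanism. The domain need not be bounded, separable or locally compact. The contenders may even be infinite-dimensional, provided their entropy at scale $r$ is $O(r^{-a})$ for some $a<1$. For $a>1$ no mechanism has such a guarantee.

**II. Instance Optimality.** Suppose that some mechanism, possibly designed for $f$, has loss below $\alpha$ on all scores within $3\alpha$ of $f$. Then THINNED has loss at most $\alpha$ on $f$, provided that its budget is larger by a factor $\Lambda$ and that $\alpha$ is above a floor of about $D(\Lambda+\log(1/\delta))/\varepsilon$ (Theorem 5.4). Here $\Lambda=O(1)$ for regular contender sets, and $\Lambda=(\log m)^{o(1)}$ for every set of $m$ contenders.

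**III. Thinning vs Additive Noise.** The dependence of the weights on the data is necessary. On suitable finite domains, reporting the noisy maximum with any data-independent noise loses $\Omega(\log m/\varepsilon)$ on a class of inputs where THINNED loses $O(\log(1/\delta)/\varepsilon)$ (Theorem 5.5). This covers all Lipschitz noise distributions, all fixed base measures and arbitrary correlations.

We use the following notation.

| Symbol | Meaning |
|---|---|
| $\varepsilon,\delta,\eta$ | $\varepsilon\in(0,1]$, $\delta\in(0,1)$ and $\eta=\varepsilon/8$ |
| $N(A,r)$ | least number of closed balls of radius $r/2$, centered in $\mathbb Y$, that cover $A$ |
| $\mu(S)$ | $\sum_{y\in S}\mu(y)$ for weights $\mu$ on a finite set |
| $\ell(D)$ | $\log\big((6+\log_2D)/\delta\big)$ |

## 2. Thinning for Finite Candidate Sets

**Definition 2.1 (thinning step).** Let $F\subseteq\mathbb Y$ be finite, let $\mu:F\to(0,1]$, let $f$ be a score, and let $r,\tau,w>0$. For $y\in F$ put

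$$\operatorname{rank}(y)=\max\Big\{1,\ \sup_{0\le x\le w}e^{-x}\,\mu\big(\{z\in F:\Delta(y,z)\le r,\ f(z)\ge f(y)-\tau x\}\big)\Big\}.$$

The thinned weights are $\mu^\downarrow(y)=\mu(y)/\operatorname{rank}(y)$.

The term $x=0$ is the weight of the nearby candidates that score at least as well as $y$. The terms $x>0$ anticipate candidates that could soon overtake $y$.

**Lemma 2.2 (one step).** Suppose $\mu(F)\le e^w$.

1. (Mass.) $\mu^\downarrow(F)\le(1+w)\,N(F,r)$.
2. (Survival.) If $\mu(f\ge a)\ge1$, then $\mu^\downarrow(f\ge a-\tau w)\ge1$.
3. (Stability.) Let $f'$ be a neighbor of $f$, let $\mu'(F)\le e^w$, and let $|\log\mu-\log\mu'|\le\kappa$ on $F$. If $\mu'$ is thinned with $f'$, then $|\log\mu^\downarrow-\log\mu'^\downarrow|\le2\kappa+r/\tau$ on $F$.

*Proof.* (1) List the points of $F$ in a ball of radius $r/2$ as $y_1,y_2,\dots$ by non-increasing score, and let $S_i=\mu(\{y_1,\dots,y_i\})$. Then $\operatorname{rank}(y_i)\ge\max\{1,S_i\}$. The thinned weight of the ball is therefore at most

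$$\sum_i\frac{S_i-S_{i-1}}{\max\{1,S_i\}}\le\int_0^{e^w}\frac{ds}{\max\{1,s\}}=1+w.$$

Now sum over a cover.

(2) Let $G(b)=\mu(f\ge b)$, and let $b^*$ maximize $e^{b/\tau}G(b)$ over $b\le a$. A maximizer exists because this function is upper semicontinuous and tends to $0$ as $b\to-\infty$. Comparison with $b=a$ gives

$$1\le e^{(a-b^*)/\tau}\le G(b^*)\le e^w,$$

so $b^*\ge a-\tau w$. If $f(y)\ge b^*$ and $x\ge0$, then

$$e^{-x}G(f(y)-\tau x)\le e^{-x}G(b^*-\tau x)\le G(b^*).$$

Every such $y$ thus has rank at most $G(b^*)$. Their total weight is $G(b^*)$, so their thinned weight is at least $1$.

(3) Put $s=r/\tau$. If $\Delta(y,z)\le r$ and $f'(z)\ge f'(y)-\tau x$, then $f(z)\ge f(y)-\tau(x+s)$. Hence, for $x+s\le w$, the term with index $x$ in $\operatorname{rank}'(y)$ is at most $e^{\kappa+s}\operatorname{rank}(y)$. For $x+s>w$, that term is at most $e^{w-x}\le e^s\le e^s\operatorname{rank}(y)$. By symmetry, the logarithms of the two ranks differ by at most $\kappa+s$. The numerator contributes another $\kappa$. ∎

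### 2.1 Thinning across all scales

One step costs $\tau w$ in score and $r/\tau$ in stability. A large logarithmic mass $w$ is therefore affordable only at a small radius. After the step, the mass is close to a covering number, which permits a step at a larger radius.

**Definition 2.3 (parameters and tame sets).** A triple $\theta=(D,h,M)$ of powers of two is *admissible* if $D\ge1$, $16\le M\le h$ and $h\ge\ell(D)$. Put $u=h/\eta$ and, for $j\ge1$,

$$r_j=DM^{-j},\qquad h_j=h\,(M/8)^{j-1},\qquad\tau_j=4^jr_j/\eta,\qquad w_j=2h_{j+1}.$$

A set $A$ is *$\theta$-tame* if $\operatorname{diam}A\le D$ and $N(A,r_j)\le e^{h_j}$ for all $j\ge1$.

Subsets of tame sets are tame. The restriction $D\ge1$ only fixes a unit of length, since scaling $f$ and $\Delta$ together preserves the neighbor relation. Note that $\tau_jw_j=2^{1-j}Du$, so

$$\sum_{j\ge1}\tau_jw_j=2Du.\tag{1}$$

**Definition 2.4 (thinned base measure).** For finite nonempty $F$, choose $J\ge1$ with $r_{J+1}$ smaller than all positive distances in $F$, and set $\mu_{J+1}\equiv1$. For $j=J,\dots,1$, obtain $\mu_j$ by thinning $\mu_{j+1}$ with parameters $(r_j,\tau_j,w_j)$. Put $\nu_{F,f}=\mu_1$.

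A step whose radius is below all positive distances changes nothing, so the choice of $J$ is irrelevant.

**Lemma 2.5 (all scales).** For every finite $F$, the value $\nu_{F,f}(y)$ is unchanged if candidates with score below $f(y)-2Du$ are removed from $F$. If $F$ is $\theta$-tame, then also:

1. $\nu_{F,f}(F)\le e^{2h}$.
2. $\nu_{F,f}(f\ge\max_Ff-2Du)\ge1$.
3. $|\log\nu_{F,f}-\log\nu_{F,f'}|\le\eta/2$ on $F$ for every neighbor $f'$.

*Proof.* By downward induction, $\mu_j(y)$ depends only on candidates with score at least $f(y)-\sum_{i\ge j}\tau_iw_i$. With (1), this proves the first claim.

Let $F$ be tame. We show $\mu_j(F)\le e^{2h_j}$ by downward induction. Initially $|F|=N(F,r_{J+1})\le e^{h_{J+1}}$. If $\mu_{j+1}(F)\le e^{w_j}$, then Lemma 2.2(1) and $16\le M\le h_j$ give

$$\mu_j(F)\le(1+Mh_j/4)\,e^{h_j}\le h_j^2\,e^{h_j}\le e^{2h_j}.$$

This proves item 1 and verifies the mass hypothesis of Lemma 2.2 at every step, for every score.

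Item 2 follows from Lemma 2.2(2) and (1), because a maximizer starts with weight $1$.

For item 3, let $\kappa_j=\max_F|\log\mu_j-\log\mu_j'|$. Then $\kappa_{J+1}=0$ and $\kappa_j\le2\kappa_{j+1}+\eta4^{-j}$. Hence $\kappa_1\le\eta\sum_{j\ge1}2^{j-1}4^{-j}=\eta/2$. ∎

## 3. Thinned Canonical Mechanism

### 3.1 Canonical Loss Function

**Definition 3.1 (canonical loss and contenders).** At resolution $D$, put

$$\mathrm{LOSS}(y\mid f)=\sup_{z\in\mathbb Y}\frac{f(z)-f(y)}{D+\Delta(y,z)},\qquad C_f(R)=\{y:\mathrm{LOSS}(y\mid f)\le R\}.$$

Thus $y\in C_f(R)$ exactly when an $R$-Lipschitz change of the score can bring $y$ within $RD$ of the optimum. For top-$k$, take $f(y)=\sum_{i\in y}x_i$, $\Delta(y,z)=|y\triangle z|$ and $D\to0$. The loss of a suboptimal subset is then half the gap between its best missing item and its worst included item, which is the canonical loss of Shekelyan and Loukides.

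**Lemma 3.2.** Let $R>0$.

1. The loss has sensitivity $1$. In particular, $C_f(R)\subseteq C_{f'}(R+1)$ for neighbors $f,f'$.
2. $C_f(R)$ is closed and contains $\{f\ge f^*-RD\}$.
3. If $\operatorname{diam}C_f(R)\le D$, then $f^*-f(y)\le2D\cdot\mathrm{LOSS}(y\mid f)$ for all $y\in C_f(R)$.

*Proof.* (1) Each numerator changes by at most $\Delta(y,z)$.

(2) The set is the intersection over $z$ of the closed sets $\{y:f(y)+R(D+\Delta(y,z))\ge f(z)\}$. Also, $\mathrm{LOSS}(y\mid f)\le(f^*-f(y))/D$.

(3) By item 2, every $z$ with $f(z)$ close enough to $f^*$ is within distance $D$ of $y$. Such a $z$ satisfies $f(z)-f(y)\le2D\cdot\mathrm{LOSS}(y\mid f)$. ∎

A tame contender set is closed and totally bounded. It is therefore compact, and $f$ attains $f^*$ on it.

### 3.2 Selection with Fixed Parameters

Fix an admissible $\theta$ and use its $D$ as the resolution. For a finite set $F$ that contains a maximizer of $f$, define a distribution on $F$ by

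$$P_{F,f}(y)\ \propto\ \nu_{F,f}(y)\,e^{-\eta\,\mathrm{LOSS}(y\mid f)}\,\mathbf 1\{\mathrm{LOSS}(y\mid f)\le6u\}.\tag{2}$$

The loss in (2) is always computed over all of $\mathbb Y$. Fix, independently of the data, an ultrafilter on the finite subsets of $\mathbb Y$ that contains $\{F:y\in F\}$ for every $y$.

**Definition 3.3.** The mechanism $\mathrm{SEL}_\theta(f)$ returns $\bot$ if $C_f(14u)$ is not $\theta$-tame. Otherwise it samples from the weak limit of $P_{F,f}$ along the ultrafilter.

The limit exists because the measures live on the compact set $C_f(6u)$. By Lemma 3.2(3), any output other than $\bot$ has

$$f^*-f(y)\le12Du=96Dh/\varepsilon.\tag{3}$$

When $C_f(14u)$ is finite, Lemma 2.5 shows that no limit is needed: one can take $F=C_f(14u)$.

### 3.3 Parameter Search

List the admissible triples by non-decreasing $Dh$. Each value of $Dh$ occurs finitely often. Write $u_\theta$ for the value of $u$ belonging to $\theta$, and define

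$$m_\theta(f)=\sup\{R\in(0,25u_\theta]:C_f(R)\text{ is }\theta\text{-tame}\},\qquad\sup\emptyset=0.$$

**Definition 3.4 (THINNED).** Draw $Z\sim\mathrm{Lap}(4/\varepsilon)$ and independent $Z_\theta\sim\mathrm{Lap}(8/\varepsilon)$. Let $\Theta$ be the first triple with

$$m_\theta(f)-20u_\theta+Z_\theta\ge Z.$$

Return $\mathrm{SEL}_\Theta(f)$, or $\bot$ if there is no such triple.

**Lemma 3.5.** With probability at least $1-\delta/2$, both of the following hold. The set $C_f(15u_\Theta)$ is $\Theta$-tame if $\Theta$ exists. The search stops no later than at the first $\theta$ for which $C_f(25u_\theta)$ is $\theta$-tame.

*Proof.* Both statements hold if $|Z|<u_\theta$ and $|Z_\theta|<4u_\theta$ for all $\theta$. The first condition fails with probability $e^{-2\min_\theta h}\le(\delta/6)^2$.

For $D=2^i$ we have $e^{-2h}\le\delta^2/(6+i)^2$, and each $h$ allows at most $h$ values of $M$. The second condition therefore fails with probability at most

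$$\sum_\theta e^{-4h}\le\sum_{i\ge0}\frac{\delta^2}{(6+i)^2}\sum_{h\ge16}he^{-2h}\le\frac{\delta^2}5.$$

The two bounds sum to less than $\delta/2$. ∎

## 4. Differential Privacy Guarantees

**Lemma 4.1.** If $C_f(15u)$ is $\theta$-tame and $f'$ is a neighbor of $f$, then for all Borel sets $E$,

$$\Pr[\mathrm{SEL}_\theta(f)\in E]\le e^{3\eta}\Pr[\mathrm{SEL}_\theta(f')\in E]+\delta/2.$$

*Proof.* The compact set $K=C_f(15u)$ contains $C_f(14u)$ and $C_{f'}(14u)$. Both are therefore tame, and neither run returns $\bot$. Let $F$ be finite and contain maximizers of $f$ and $f'$. Put $B=F\cap K$, and let $g\in\{f,f'\}$.

*Both runs use weights on $B$.* A point $y$ in the support of $P_{F,g}$ has $g(y)\ge g^*-12Du$, by Lemma 3.2(3). A point outside $K$ has score below $g^*-14Du$, by Lemma 3.2(2). Lemma 2.5 gives $\nu_{F,g}(y)=\nu_{B,g}(y)$, and items 1–3 of that lemma apply to the tame set $B$.

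*The edge of the support has little mass.* The points of $B$ with $g\ge g^*-2Du$ have canonical loss at most $2u$ and total weight at least $1$. The normalizer in (2) is therefore at least $e^{-2h}$. Consequently,

$$P_{F,g}\big(\mathrm{LOSS}(\cdot\mid g)>6u-1\big)\le e^{2h}\cdot e^{2h}\cdot e^{-6h+\eta}\le e^{-h}\le\delta/6.$$

By Lemma 3.2(1), the intersection $S$ of the two supports has probability at least $1-\delta/6$ under both distributions.

*The distributions are close on $S$.* The logarithms of the unnormalized probabilities differ by at most $\eta/2+\eta$ on $S$. The two distributions conditioned on $S$ thus agree within a factor $e^{3\eta}$. Each is within total variation distance $\delta/6$ of its unconditioned version. Since $e^{3\eta}<2$,

$$P_{F,f}(E)\le e^{3\eta}P_{F,f'}(E)+\delta/2.$$

*Passing to the limit.* The same inequality holds for integrals of continuous functions $K\to[0,1]$, and these pass to the weak limits. Approximating indicators from above gives the inequality for closed sets. Inner regularity extends it to Borel sets. ∎

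We use the following standard result (Dwork and Roth, 2014, Theorem 3.23). Let $q_1,q_2,\dots$ have sensitivity $1$, let $Z\sim\mathrm{Lap}(2/\varepsilon')$, and let $Z_i\sim\mathrm{Lap}(4/\varepsilon')$ be independent. Then reporting the first $i$ with $q_i+Z_i\ge Z$, or that there is none, is $\varepsilon'$-DP.

**Theorem 4.2.** THINNED is $(\varepsilon,\delta)$-DP on every complete metric space.

*Proof.* Each $m_\theta$ has sensitivity $1$, by Lemma 3.2(1) and because subsets of tame sets are tame. Hence the search is $(\varepsilon/2)$-DP.

Fix neighbors $f,f'$. Call an outcome $\theta$ of the search *safe* if $C_f(15u_\theta)$ is $\theta$-tame. Failure to stop also counts as safe, and we take $\mathrm{SEL}\equiv\bot$ for that outcome. By Lemmas 3.5 and 4.1,

$$\begin{aligned}\Pr[\mathrm{THINNED}(f)\in E]&\le\frac\delta2+\sum_{\theta\text{ safe}}\Pr[\Theta(f)=\theta]\Big(e^{3\eta}\Pr[\mathrm{SEL}_\theta(f')\in E]+\frac\delta2\Big)\\&\le e^{\varepsilon/2+3\eta}\Pr[\mathrm{THINNED}(f')\in E]+\delta.\end{aligned}$$

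Finally, $\varepsilon/2+3\eta\le\varepsilon$. ∎

## 5. Theoretical Comparison

### 5.1 Utility Loss Bounds

**Theorem 5.1.** Let $f$ be any score, and let $\theta=(D,h,M)$ be any admissible triple for which $C_f(200h/\varepsilon)$ is $\theta$-tame. With probability at least $1-\delta$, the output of THINNED has utility loss at most $96Dh/\varepsilon$ and lies within distance $D$ of every maximizer.

*Proof.* We have $25u_\theta=200h/\varepsilon$. On the event of Lemma 3.5, the search stops at a triple with $D'h'\le Dh$, and selection does not return $\bot$. The loss bound is then (3). By Lemma 3.2(2), the output and all maximizers lie in $C_f(200h/\varepsilon)$, which has diameter at most $D$. ∎

**Corollary 5.2.** For every $a\in(0,1)$ there is a constant $c_a$ with the following property. Let $D\ge1$ be a power of two, let $p\ge1$, and put $R=c_a(p+\ell(D))/\varepsilon$. Suppose that $C_f(R)$ has diameter at most $D$ and

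$$\log N(C_f(R),r)\le p\,(D/r)^a\qquad\text{for all }0<r\le D.$$

Then THINNED has utility loss at most $DR$ with probability at least $1-\delta$.

*Proof.* Let $M\ge16$ be the least power of two with $M^{1-a}\ge8$, and let $h$ be the least power of two with $h\ge M(p+\ell(D))$. Then $pM^{aj}\le h(M/8)^{j-1}$. With $c_a=400M$ we have $200h/\varepsilon\le R$, so Theorem 5.1 applies. ∎

A set of doubling dimension $p$ has entropy $O(p\log(2D/r))$. Taking $a=1/2$ gives the bound in the introduction.

### 5.2 Thinned vs Any Private Mechanism

The following lower bound is proved in Appendix A.2.

**Lemma 5.3 (local lower bound).** Let $\alpha,r>0$ and $\delta\le\varepsilon/60$. Suppose that $N$ candidates have scores at least $f^*-2\alpha$ and pairwise distances at least $r$, where $\log N\ge5+45\varepsilon\alpha/r$. Then for every $(\varepsilon,\delta)$-DP mechanism there is a score $g$ with $f\le g\le f+3\alpha$ on which its utility loss is at least $\alpha$ with probability at least $1/2$.

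Apply this to $f\equiv0$ on a compact space with entropy of order $r^{-a}$, where $a>1$. The hypothesis holds for every $\alpha$ once $r$ is small, so no private mechanism has bounded loss there. Hence no mechanism satisfies Corollary 5.2 with $a>1$.

**Theorem 5.4 (instance optimality).** Let $f$ be a score, let $\alpha>0$, and let $D\ge1$ be a power of two such that $A=C_f(\alpha/D)$ has diameter at most $D$. This is automatic if $D\ge\operatorname{diam}\mathbb Y$. Define $\Lambda$ by either of the following cases.

1. $A$ is finite. Let $J\ge1$ be the least integer with $2^{J^2}\ge\log|A|$, and put $\Lambda=72000\cdot16^J$. Thus $\Lambda=\exp\big(O(\sqrt{\log\log|A|})\big)$ as $|A|\to\infty$.
2. $A$ is *regular*: for some $a\in(0,1)$ and $K\ge1$, we have $\log N(A,r)\le K(D/r)^a\log N(A,D/K)$ for all $0<r\le D$. Put $\Lambda=72000K^2M$, with $M=M(a)$ as in the proof of Corollary 5.2.

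Assume that $\alpha\ge D(\Lambda+400\,\ell(D))/\varepsilon$. Suppose that some $\big(\frac\varepsilon\Lambda,\frac\varepsilon{60\Lambda}\big)$-DP mechanism has utility loss below $\alpha$, with probability above $1/2$, on every score $g$ with $f\le g\le f+3\alpha$. Then THINNED has utility loss at most $\alpha$ on $f$ with probability at least $1-\delta$.

*Proof.* Let $h$ be the largest power of two with $200h\le\varepsilon\alpha/D$. Then $\varepsilon\alpha<400Dh$ and $h\ge\max\{\Lambda/400,\ell(D)\}$.

All points of $A$ have score at least $f^*-2\alpha$, by Lemma 3.2(3). Lemma 5.3, with budget $\varepsilon/\Lambda$, therefore bounds the size of every $(r/2)$-separated subset of $A$. The balls of radius $r/2$ around a maximal such subset cover $A$. Hence

$$\log N(A,r)\le5+\frac{90\,\varepsilon\alpha}{\Lambda r}\le5+\frac{36000\,h}\Lambda\cdot\frac Dr.\tag{4}$$

In case 1, take $M=2^{J+3}$, so that $16\le M\le h$. For $j\le J$ we have $M^j\le16^J(M/8)^{j-1}$, and (4) gives $\log N(A,r_j)\le5+h_j/2\le h_j$. For $j>J$ we have $h_j\ge(M/8)^J=2^{J^2}\ge\log|A|$.

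In case 2 we have $h\ge180K^2M$. Regularity and (4) at $r=D/K$ give

$$\log N(A,r_j)\le KM\,(M/8)^{j-1}\Big(5+\frac h{2KM}\Big)\le h_j.$$

In both cases $(D,h,M)$ is admissible, and $A\supseteq C_f(200h/\varepsilon)$ is tame. Theorem 5.1 bounds the loss by $96Dh/\varepsilon\le\alpha$. ∎

Balls of diameter $D$ in finite-dimensional normed spaces are regular with absolute constants.

### 5.3 Thinned vs Additive Noise

An additive noise mechanism draws a random vector $\xi\in\mathbb R^{\mathbb Y}$, independently of the data, and reports a maximizer of $f+\xi$. The exponential mechanism with a fixed base measure $\pi$ is the case in which $\xi(y)$ is a multiple of $\log\pi(y)$ plus Gumbel noise.

We allow any joint law for $\xi$. We also let the mechanism discard, at no privacy cost, everything outside a given set $A$ of relevant candidates.

**Theorem 5.5.** Let $k\ge2$, $m=20\cdot10^{4k}$ and $\delta\le\varepsilon/60$. There is a finite metric space $\mathbb Y$ of diameter $1$ with the following property. Let $\alpha>0$ and let $\xi\in\mathbb R^{\mathbb Y}$ be any random vector. Suppose that for every nonempty $A\subseteq\mathbb Y$ with

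$$|A|\le m\qquad\text{and}\qquad\log N(A,r)\le r^{-1/2}\quad(0<r\le1),\tag{5}$$

the rule $f\mapsto\arg\max_{y\in A}\{f(y)+\xi(y)\}$ is $(\varepsilon,\delta)$-DP and, for every $f:A\to\mathbb R$, has utility loss at most $\alpha$ with probability at least $0.99$. Then

$$\alpha\ge\frac{k-1}{1600\,\varepsilon}=\Omega\Big(\frac{\log m}\varepsilon\Big).$$

The proof is in Appendix A.2. By Corollary 5.2, THINNED loses only $O(\log(6/\delta)/\varepsilon)$ on this space whenever its contenders satisfy (5), without being told which set they form.

## 6. Related Work

The exponential mechanism (McSherry and Talwar, 2007), permute-and-flip (McKenna and Sheldon, 2020) and their unification by Shekelyan and Loukides (2022) have guarantees that depend on the whole domain. The same holds for the worst-case rate $\tilde\Theta(d/\varepsilon)$ of non-convex Lipschitz optimization in $\mathbb R^d$ (Bassily et al., 2014; Ganesh et al., 2022, 2023).

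The closest predecessor is the large margin mechanism of Chaudhuri et al. (2014). Its guarantee corresponds to Theorem 5.1 for the uniform metric, and its authors show that such guarantees are impossible under pure DP. The choosing mechanism (Beimel et al., 2016) and GAP-MAX (Bun et al., 2018) also rely on counting candidates. Bun et al. (2019) reach infinite classes through a public cover that is locally small. That is an assumption on the ambient space around the optimum, which Theorem 5.1 does not need.

Several ingredients are borrowed:

- The ratio in Definition 3.1 adapts the generalized exponential mechanism of Raskhodnikova and Smith (2016); see also Antonova et al. (2025).
- Canonical losses in general are studied by Asi and Duchi (2020).
- The exponential discount inside the rank follows smooth sensitivity (Nissim et al., 2007).
- The parameter search follows propose-test-release (Dwork and Lei, 2009) and the large margin mechanism.
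- Paying for each scale by its own entropy is the idea of chaining (Dudley, 1967).

The $\Omega(\log N)$ lower bound for selection under approximate DP is known; see Steinke and Ullman (2017) and, for a recent proof, Feldman et al. (2026). Ganesh et al. (2023) transfer it to non-convex optimization. Lemma 5.3 is a localized form of these bounds, and we include a short proof that imposes no relation between $\delta$ and $N$. To our knowledge, the thinned base measure and Theorems 5.1, 5.4 and 5.5 are new.

## 7. Comparison on Examples

### 7.1 An Unknown Low-Dimensional Valley

Let $\mathbb Y$ be a ball of diameter $1$ in a $d$-dimensional normed space. Suppose that $f(y)\le f^*-\lambda\Delta(y,S)$ for an unknown set $S\subseteq\mathbb Y$ with $\log N(S,r)\le p\log(2/r)$. When $f$ is a sum over users, $\lambda$ typically grows with their number.

At resolution $1$, the set $C_f(R)$ lies within distance $\omega=2R/\lambda$ of $S$. Covering $S$ first and then using a volume bound gives, for any $a\in(0,1)$,

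$$\log N(C_f(R),r)\le p\log\frac4r+d\log\Big(1+\frac{8\omega}r\Big)\le\frac{4p+8d\omega^a}{a\,r^a}.$$

Put $R=c_a(12p/a+\ell(1))/\varepsilon$. Once $\lambda\ge2R(d/p)^{1/a}$, Corollary 5.2 bounds the loss by $R$. The ambient dimension has then disappeared from the bound, although $S$ is private and need not be a subspace or a manifold.

### 7.2 Growth without Convexity

Let $\mathbb Y$ be any closed subset of a $p$-dimensional normed space, possibly unbounded. Suppose that $f(y)\le f(y^*)-\lambda\Delta(y,y^*)^\kappa$ for some $\kappa>1$. Put $R=c_{1/2}(3p+\ell(D))/\varepsilon$.

A point of $C_f(R)$ at distance $t>D/2$ from $y^*$ satisfies $\lambda t^\kappa<3Rt$. There is no such point if $D\ge2(3R/\lambda)^{1/(\kappa-1)}$. For every power of two $D\ge1$ with this property, Corollary 5.2 gives loss at most $DR$.

This has the form of the pure-DP privacy cost that Asi et al. (2021) obtain for convex functions with growth. THINNED uses $\delta>0$, but needs neither convexity nor a bounded domain.

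## 8. Discussion

Shekelyan and Loukides asked whether their approach extends beyond finite domains. If the guarantee should depend only on the candidates that matter for the input, the answer has two parts. The canonical loss extends to every complete metric space and, with a thinned base measure, is nearly instance-optimal. Data-independent additive noise cannot achieve this.

The results have three limitations.

- The factor $\Lambda$ is not constant for arbitrary contender sets. Its size is driven by the doubling of $\kappa$ in Lemma 2.2(3), and we do not know the best possible factor.
- For infinite contender sets, the mechanism is defined by a limit and is not an algorithm.
- Optimality is measured against mechanisms that see the score and are private for all neighbors in Definition 1.1. Further structure, such as convexity or linearity of each user's contribution, can permit smaller loss.

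## References

Antonova, D., Laro, A., McMillan, A., and Wolf, L. Private selection with heterogeneous sensitivities. arXiv:2501.05309, 2025.

Asi, H. and Duchi, J. C. Instance-optimality in differential privacy via approximate inverse sensitivity mechanisms. *NeurIPS*, 2020.

Asi, H., Levy, D., and Duchi, J. C. Adapting to function difficulty and growth conditions in private optimization. *NeurIPS*, 2021.

Bassily, R., Smith, A., and Thakurta, A. Private empirical risk minimization: Efficient algorithms and tight error bounds. *FOCS*, 2014.

Beimel, A., Nissim, K., and Stemmer, U. Private learning and sanitization: Pure vs. approximate differential privacy. *Theory of Computing*, 12(1), 2016.

Bun, M., Dwork, C., Rothblum, G. N., and Steinke, T. Composable and versatile privacy via truncated CDP. *STOC*, 2018.

Bun, M., Kamath, G., Steinke, T., and Wu, Z. S. Private hypothesis selection. *NeurIPS*, 2019.

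Chaudhuri, K., Hsu, D., and Song, S. The large margin mechanism for differentially private maximization. *NIPS*, 2014.

Dudley, R. M. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *Journal of Functional Analysis*, 1(3), 1967.

Dwork, C. and Lei, J. Differential privacy and robust statistics. *STOC*, 2009.

Dwork, C. and Roth, A. The algorithmic foundations of differential privacy. *Foundations and Trends in Theoretical Computer Science*, 9(3–4), 2014.

Feldman, V., Lyu, X., and Talwar, K. Lower bounds for memorization, privacy and replicability from not-so-strong data processing inequalities. arXiv:2612.46744, 2026.

Ganesh, A., Thakurta, A., and Upadhyay, J. Differentially private sampling from Rashomon sets, and the universality of Langevin diffusion for convex optimization. arXiv:2204.01585, 2022.

Ganesh, A., Liu, D., Oh, S., and Thakurta, A. Private (stochastic) non-convex optimization revisited: Second-order stationary points and excess risks. arXiv:2302.09699, 2023.

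Hoory, S., Linial, N., and Wigderson, A. Expander graphs and their applications. *Bulletin of the AMS*, 43(4), 2006.

McKenna, R. and Sheldon, D. Permute-and-flip: A new mechanism for differentially private selection. *NeurIPS*, 2020.

McSherry, F. and Talwar, K. Mechanism design via differential privacy. *FOCS*, 2007.

Nissim, K., Raskhodnikova, S., and Smith, A. Smooth sensitivity and sampling in private data analysis. *STOC*, 2007.

Raskhodnikova, S. and Smith, A. Lipschitz extensions for node-private graph statistics and the generalized exponential mechanism. *FOCS*, 2016.

Shekelyan, M. and Loukides, G. Differentially private top-k selection via canonical Lipschitz mechanism. arXiv:2201.13376, 2022.

Steinke, T. and Ullman, J. Tight lower bounds for differentially private selection. *FOCS*, 2017.

## A. Appendix

### A.1 Implementation

On a finite domain, a thinning step takes $O(|\mathbb Y|^2)$ arithmetic operations once the scores are sorted. The distribution (2) can be sampled by adding Gumbel noise to its log-weights.

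Exact covering numbers can be avoided. In the definition of tameness, replace $N(A,r)$ by the *fractional* covering number with the same balls, which is the value of a linear program. This number is monotone in $A$, is at most $N(A,r)$, and equals $|A|$ when $r$ is below all positive distances in $A$. Lemma 2.2(1) holds for it by summing over a weighted cover. Theorems 4.2 and 5.1 are therefore unchanged.

Tameness needs to be tested only while $h_j<\log|\mathbb Y|$. With probability at least $1-\delta$, the search stops by the first triple for which all of $\mathbb Y$ is tame. The number of operations is then polynomial in $|\mathbb Y|$, in $\log(1/\delta)$, and in $\max_{y\ne z}|\log\Delta(y,z)|$.

### A.2 Additional Proofs

Both lower bounds use group privacy. Put $n_0=\lfloor1/\varepsilon\rfloor\ge1/(2\varepsilon)$. If $g-g'$ is $n_0$-Lipschitz, linear interpolation joins $g$ and $g'$ by $n_0$ neighboring steps. For $\delta\le\varepsilon/60$, this gives

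$$\Pr[\mathcal M(g)\in E]\le e\Pr[\mathcal M(g')\in E]+\tfrac1{20}.\tag{6}$$

*Proof of Lemma 5.3.* Let $y_1,\dots,y_N$ be the candidates. Put

$$n=\Big\lceil\frac{6\alpha}{n_0r}\Big\rceil\le1+\frac{12\varepsilon\alpha}r,\qquad\varphi_i(y)=\max\Big\{0,\,1-\frac{2\Delta(y,y_i)}r\Big\},$$

and define $g_v=f+\frac{3\alpha}n\sum_iv_i\varphi_i$ for $v\in\{0,\dots,n\}^N$. The sets $\{\varphi_i>0\}$ are disjoint, so $f\le g_v\le f+3\alpha$.

If $|c_i|\le1$, then $\sum_ic_i\varphi_i$ is $(2/r)$-Lipschitz. The only case to check is $\varphi_i(y)>0$ and $\varphi_j(z)>0$ with $i\ne j$. There the triangle inequality gives $\varphi_i(y)+\varphi_j(z)\le2\Delta(y,z)/r$. Hence (6) applies to $g_v$ and $g_{v'}$ whenever $\|v-v'\|_\infty\le1$.

Let $q=1/40$. Draw independent $V_i\in\{0,\dots,n\}$ with $\Pr[V_i\ge t]=q^t$ for $0\le t\le n$. Draw independent Bernoulli variables $U_i$ with mean $q$, and put $V_i'=\min\{V_i+U_i,n\}$. For $1\le t\le n$, direct calculation gives

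$$\Pr[U_i=0,\,V_i'=t]=(1-q)\Pr[U_i=1,\,V_i'=t].$$

Thus $\Pr[U_i=1\mid V']\ge1/2$ whenever $V_i'\ge1$.

Decode an output $y$ as the index $i$ with $\varphi_i(y)>0$, or as $1$ if there is none. Let $I$ and $I'$ be the indices decoded from $\mathcal M(g_V)$ and $\mathcal M(g_{V'})$. The index $I$ is independent of $U$, and $I'$ is independent of $U$ given $V'$. Applying (6) conditionally on $(V,U)$ gives

$$\tfrac12\Pr[V'_{I'}\ge1]\le\Pr[U_{I'}=1]\le e\Pr[U_I=1]+\tfrac1{20}=\tfrac e{40}+\tfrac1{20}<\tfrac18.$$

The hypothesis on $N$ implies $Nq^n\ge2$, so some $V_i'$ equals $n$ with probability at least $1-e^{-2}$. With probability above $1/2$, both this event and $V'_{I'}=0$ occur. The best score is then at least $f^*+\alpha$, while the output is $\bot$ or has score at most $f^*$. By averaging, some fixed $g_v$ has the required property. ∎

*Proof of Theorem 5.5.* We use the existence of expanders (Hoory et al., 2006). For some constants $d_0$ and $\lambda<1$, there are arbitrarily large $d_0$-regular graphs whose random walk has all nontrivial eigenvalues at most $\lambda$ in absolute value.

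*The space.* Choose $s$ with $m\lambda^s\le0.002$, and put $L=\lceil2s\log^2m\rceil$. Let $\mathbb Y$ be the vertex set of such a graph, with $\Delta=\min\{1,\operatorname{dist}/L\}$. Take the graph so large that $|\mathbb Y|\ge m$ and that two uniform vertices have graph distance at least $L+2s$ with probability at least $0.99$.

For $0\le i\le k$, a *cluster of type $i$* is the set of endpoints of $m_i=10\cdot10^{4i}$ independent $s$-step walks from one uniform vertex. A union $A$ of two clusters satisfies (5). Indeed, $N(A,r)\le2$ for $r\ge2s/L$, and $\log m\le r^{-1/2}$ for smaller $r$.

*The noise maximum of a cluster is predictable.* Fix a realization of $\xi$. Let $S_i$ consist of the $\lceil10^{-4i}|\mathbb Y|\rceil$ vertices with the largest noise, and let $x_i=\min_{S_i}\xi$. Then $x_0\le x_1\le\cdots$. Enlarging the graph if necessary, the density $p_i$ of $S_i$ lies in $[10^{-4i},2\cdot10^{-4i}]$ for all $i\le k+1$.

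Let $p_i(v)$ be the probability that an $s$-step walk from $v$ ends in $S_i$. The spectral bound gives $\mathbb E_v|p_i(v)-p_i|\le\lambda^s$. A cluster $C$ of type $i$ therefore misses $S_i$ with probability

$$\mathbb E_v(1-p_i(v))^{m_i}\le(1-p_i)^{m_i}+m_i\lambda^s\le e^{-10}+0.002.$$

Each endpoint is uniform, so $C$ meets $S_{i+1}$ with probability at most $m_ip_{i+1}\le0.002$. Hence

$$\Pr\big[\max\nolimits_C\xi\in[x_i,x_{i+1}]\big]\ge0.995.\tag{7}$$

*Accuracy makes most of these intervals short.* Take independent clusters $C$ and $C'$ of types $0$ and $k$. Let $f=2\alpha\mathbf 1_C$ on $C\cup C'$. With probability at least $0.99$ the output lies in $C$, which forces $\max_{C'}\xi\le\max_C\xi+2\alpha$. With (7), this gives $x_k-x_1\le2\alpha$ with probability at least $0.98$.

Put $b=200\alpha/(k-1)$, and let $i$ be uniform on $\{1,\dots,k-1\}$. By Markov's inequality, $x_{i+1}-x_i\le b$ with probability at least $0.97$ over $\xi$ and $i$.

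*Short intervals violate privacy.* Take two independent clusters $C,C'$ of this random type $i$. With probability at least $0.95$, they are at distance $1$ from each other and

$$|\max\nolimits_C\xi-\max\nolimits_{C'}\xi|\le b.$$

Fix a pair at distance $1$ for which this inequality holds with probability at least $0.95$ over $\xi$.

On $C\cup C'$, consider the scores $f_\pm=\pm2b\mathbf 1_C$. The output lies in $C$ with probability at least $0.95$ under $f_+$ and at most $0.05$ under $f_-$. The difference $f_+-f_-$ is $4b$-Lipschitz. If $4b\le n_0$, then (6) would give $0.95\le0.05e+0.05$, which is false. Hence $b>1/(8\varepsilon)$, and so $\alpha>(k-1)/(1600\varepsilon)$. ∎
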